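# Testing Independence of Samples from a Single Data Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the rows of one $n\times d$ data matrix can be tested for independence when neither the order of the samples nor the covariance of the features is known. For Gaussian data with a separable covariance in generic orientation, we show that dependence is invisible when $d\le n$: the data have exactly the law of an i.i.d. sample with a random covariance. It follows that the test error of least squares cannot be estimated consistently. When $d/n\to\gamma>1$, we determine which spectra of dependence can hide for every feature covariance, through a divisibility condition from free probability. With isotropic features, all other spectra are detected by one polynomial-time test, whose size vanishes uniformly over all i.i.d. laws. Finally, for identically distributed Gaussian samples with an arbitrary unknown covariance of effective rank $r$, we prove that the minimax detectable mean squared correlation between samples is of order $1/(r\sqrt n)$.

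## 1 Introduction

Generalization bounds, cross-validation and the bootstrap usually assume that the samples are independent. When the samples come in a meaningful order, this assumption can be checked by looking for serial correlation.

The question is harder for a shuffled dataset with many correlated features. Efron (2009) asked whether independence can then be tested from the data matrix itself. The obstacle he identified is that correlation between features produces apparent correlation between samples.

Existing answers rely on further structure. Chen and Liu (2018) obtained an optimal test against large individual correlations when the feature covariance is sparse and well conditioned. Hutter (2022) gave tests valid for every i.i.d. law, but they need exactly repeated samples. Atanasov et al. (2024) corrected cross-validation for dependent samples, using the spectrum of the correlations between samples as an input.

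We address Efron's question with no assumption on the feature covariance under the null. We first show that dependence between samples can often be moved exactly into the features. We then build a distribution-free test and use it to find the boundary of this phenomenon. Lastly, we find the minimax separation for identically distributed Gaussian samples. To our knowledge, neither the boundary nor the separation rate was known.

## 2 Preliminaries

We observe $X=[x_1|\cdots|x_n]^\top\in\mathbb R^{n\times d}$. Dependent data are modelled by

$$X=K^{1/2}Z\,\Sigma^{1/2},\tag{1}$$

where $Z$ has i.i.d. $\mathsf N(0,1)$ entries and $K,\Sigma\succeq0$ are unknown. Thus $\operatorname{Cov}(x_i,x_j)=K_{ij}\Sigma$. We denote this law by $P_{K,\Sigma}$ and consider two null hypotheses:

$$\mathcal H_{\rm G}=\{P_{I,\Sigma}:\Sigma\succeq0\},\qquad \mathcal H_{\rm iid}=\{P^{\otimes n}:P\text{ is any law on }\mathbb R^d\}.$$

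The *size* of a test is its largest rejection probability over the null. Since $\mathcal H_{\rm G}\subset\mathcal H_{\rm iid}$, impossibility results are strongest for $\mathcal H_{\rm G}$, and validity results are strongest for $\mathcal H_{\rm iid}$.

We study two kinds of alternatives. The first fixes the spectrum of the dependence and gives it no preferred direction.

**Condition 1 (Generic Dependence).** We have $n,d\to\infty$ with $d/n\to\gamma\in(0,\infty)$. The matrix $K$ is random, independent of $Z$, uniformly bounded in operator norm, and invariant in law under orthogonal conjugation. Its empirical spectral distribution converges in probability to a law $\mu$ with mean one.

The second makes every sample exactly $\mathsf N(0,\Sigma)$ and leaves the correlations arbitrary.

**Condition 2 (Equal Marginals).** The matrix $K$ is deterministic with unit diagonal, and $\Sigma\neq0$. We write

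$$s(K)=\frac1{n(n-1)}\sum_{i\ne j}K_{ij}^2,\qquad r(\Sigma)=\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}\Sigma^2}$$

for the mean squared correlation and the effective rank.

Let $NC(k)$ be the set of non-crossing partitions of $\{1,\dots,k\}$. The *free cumulants* $\kappa_j(\mu)$ of a compactly supported law are defined by

$$\int x^k\,d\mu=\sum_{\pi\in NC(k)}\kappa_\pi(\mu),\qquad \kappa_\pi=\prod_{V\in\pi}\kappa_{|V|}.\tag{2}$$

The Kreweras complement of $\pi$ is denoted by $\pi^c$. The numbers of blocks satisfy $|\pi|+|\pi^c|=k+1$ (Nica and Speicher, 2006).

**Definition 3.** A law $\mu$ is *$\gamma$-divisible* if some compactly supported law $\nu$ on $[0,\infty)$ satisfies $\kappa_j(\nu)=\gamma^{j-1}\kappa_j(\mu)$ for all $j\ge1$.

For $\gamma\le1$ this always holds, with $\nu$ the limiting spectrum of a $d\times d$ corner of $K$. For $\gamma>1$ it says that $\mu$ is the limiting spectrum of an $n\times n$ corner of a randomly rotated positive semidefinite $d\times d$ matrix.

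### 2.1 Related Work

Efron (2009) proposed permutation and normal-theory tests for model (1). Pan et al. (2014) used the sample spectrum under structural assumptions on the coordinates. The closest work is that of Chen and Liu (2018), who calibrate the largest correlation between samples by estimating $\operatorname{tr}\Sigma^2$ under sparsity. They allow an unknown mean, whereas our Gaussian model is centered. We remove all conditions on $\Sigma$ and treat dependence spread over many pairs, which can be detectable even when no single correlation is.

Several of our tools are borrowed. Cycle statistics were used by Kong and Valiant (2017) to estimate a covariance spectrum from i.i.d. data. Maillard et al. (2019) showed that they converge to free cumulants for invariant matrices. We handle them by color coding (Alon et al., 1995). The matrix identity behind Theorem 4 is a case of the weak commutation of invariant matrices (Ipsen and Kieburg, 2014). Under independence, the statistic in Theorem 8 estimates a kurtosis parameter (Himeno and Yamada, 2014), and a similar comparison is used to test normality by Bing and Latremouille (2025). Our lower bound uses the closeness of spherical and Gaussian marginals, studied by Diaconis and Freedman (1987).

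## 3 Main Results

We begin with the obstruction, then construct the test and show that the two match. Section 3.4 treats equal marginals.

### 3.1 Exact Equivalence

**Theorem 4 (Exact Equivalence).** *Let $N\ge\max(n,d)$, let $S\succeq0$ be $N\times N$, and let $O$ be Haar orthogonal. Let $K$ and $C$ be the upper-left $n\times n$ and $d\times d$ corners of $OSO^\top$. For every $\Sigma$,*

$$\mathbb E\,P_{K,\Sigma}=\mathbb E\,P_{I,\;\Sigma^{1/2}C\Sigma^{1/2}}.$$

When $d\le n$ we can take $N=n$, so that $K$ has any spectrum we choose. The power of every test, averaged over $O$, is then at most its size.

**Proof.** Put $R=OS^{1/2}O^\top$ and let $W$ be an independent $N\times N$ standard Gaussian matrix. The laws of $RW$ and $WR$ are invariant under left and right orthogonal multiplication, so each is determined by the law of its singular values. These agree, because $(RW)^\top=W^\top R$ has the law of $WR$. Hence $RW$ and $WR$ have the same law.

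Given $O$, their upper-left $n\times d$ corners have laws $P_{K,I}$ and $P_{I,C}$. Multiplying on the right by $\Sigma^{1/2}$ finishes the proof. ∎

This ambiguity affects prediction. Regard the last column of $X$ as the response, and let $\hat\beta$ be its least squares fit on the other columns. The test error on a fresh $\mathsf N(0,\Sigma)$ sample is $\mathcal R=v^\top\Sigma v$, where $v=(-\hat\beta,1)$.

**Corollary 5.** *Let $d/n\to\gamma<1$. Let $\mu$ have mean one, positive variance and compact support in $(0,\infty)$, and put $h=\int x^{-1}d\nu$ with $\nu$ as in Definition 3. Then $h>1$, and there are a model satisfying Condition 1 and a mixture over $\mathcal H_{\rm G}$ with the following property. For any estimator $\hat{\mathcal R}(X)$ and any $1<c<\sqrt h$, the larger of their two probabilities of $\hat{\mathcal R}/\mathcal R\notin[1/c,c]$ is at least $1/2-o(1)$.*

Here the noise and the covariates share the same $K$, as in the corrected cross-validation of Atanasov et al. (2024). Thus some outside knowledge of $K$ is necessary for such a correction, even when $K$ is close to the identity. The proof is in Appendix A.

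### 3.2 A Distribution-Free Test

Let $u_i=x_i/\|x_i\|$, with $u_i=0$ if $x_i=0$, and let $G_{ij}=\langle u_i,u_j\rangle$. Put $\hat t_0=d/n$ and, for $k\geq1$,

$$\hat t_k=\frac{n^{k-1}}{n(n-1)\cdots(n-k+1)}\sum_{i_1,\dots,i_k\ \rm distinct}G_{i_1i_2}G_{i_2i_3}\cdots G_{i_ki_1}.$$

For i.i.d. rows with $M=\mathbb E\,u_1u_1^\top$, we have

$$\mathbb E\,\hat t_k=\tfrac1n\operatorname{tr}\big[(nM)^k\big],\qquad k\ge0.\tag{3}$$

These are the moments of a positive measure on $[0,\infty)$. Dependence can violate this constraint.

Let $q=\lceil\sqrt{\log n}\rceil$, and form the Hankel matrices $H_a=(\hat t_{i+j+a})_{0\le i,j\le q}$ for $a=0,1$. The **cycle test** rejects when

$$\|G\|\le q\qquad\text{and}\qquad\min_{a=0,1}\lambda_{\min}(H_a)<-n^{-1/4}.$$

**Theorem 6 (Validity).** *For all $d$ and all $n\ge2q+1$, the size of the cycle test over $\mathcal H_{\rm iid}$ is at most*

$$\max\Big\{e^{-q/4},\ \frac{2(q+1)^2(4q+1)^{4q+2}}{\sqrt n}\Big\},$$

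*which tends to zero as $n\to\infty$.*

No moment, density or covariance assumption is needed, and the order of the samples is not used. We have not optimized the constants.

**Proof Sketch.** If $n\|M\|$ is large, then $\|G\|$ is large with high probability and the test does not reject. Otherwise, the bounds on $\|u_i\|$ and $\|M\|$ alone give $\operatorname{Var}\hat t_k\le n^{-1+o(1)}$. The Hankel matrices are then close to their positive semidefinite means. Appendix B has the details. ∎

### 3.3 Detection Boundary

**Theorem 7 (Detection Boundary).** *Let $d/n\to\gamma$, and let $\mu$ be a compactly supported law on $[0,\infty)$ with mean one.*

*(i) Suppose $\mu$ is $\gamma$-divisible. Then some $K$ satisfying Condition 1 makes the law of $X$ an exact mixture over $\mathcal H_{\rm G}$, for every $\Sigma$. No test has power above its size against this alternative.*

*(ii) Suppose $\mu$ is not $\gamma$-divisible. Then for $\Sigma=I$ and every $K$ satisfying Condition 1, the power of the cycle test tends to one.*

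*(iii) More generally, assume Condition 1, and let $\Sigma$ have bounded norm and a limiting spectral law $\mu_\Sigma$ with mean one. Then $\hat t_k\to t_k$ in probability, where $t_0=\gamma$ and*

$$t_k=\sum_{\pi\in NC(k)}\kappa_\pi(\mu)\prod_{V\in\pi^c}\Big(\gamma^{1-|V|}\int x^{|V|}d\mu_\Sigma\Big).\tag{4}$$

*If $(t_k)_{k\ge0}$ is not the moment sequence of a measure on $[0,\infty)$, the power of the cycle test tends to one. If it is, some sequence in $\mathcal H_{\rm G}$ gives $XX^\top/d$ the same limiting spectrum.*

Parts (i) and (ii) show that the boundary is the same for both nulls. Knowing that the null is Gaussian does not move it, and one test reaches it for every $\mu$.

Against $\mathcal H_{\rm G}$, the orientation of $K$ need not be random. Multiplying $X$ on the left by an independent Haar matrix preserves this null. After that step, part (ii) covers every bounded deterministic sequence $K$ with limiting spectrum $\mu$.

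**Proof Sketch.** Part (i) applies Theorem 4. For the other parts, the cycle statistics converge to the free cumulants of the limiting spectrum of $XX^\top/d$. When $\Sigma=I$, the numbers $\gamma^{k-1}t_k$ are exactly the moments that the law $\nu$ of Definition 3 must have. If no such law exists, Stieltjes' theorem gives a Hankel matrix with a negative eigenvalue. Appendix C has the proof, a polynomial-time implementation, and an extension of the power results to sub-Gaussian $Z$. ∎

### 3.4 Optimal Separation

Under Condition 1, the variances $K_{ii}$ fluctuate at scale $n^{-1/2}$. If they are exactly equal and the null is Gaussian, dependence leaves an additional trace. Define

$$T_{\rm off}=\frac1{n(n-1)}\sum_{i\ne j}\langle x_i,x_j\rangle^2,\qquad T_{\rm diag}=\frac1{4n(n-1)}\sum_{i\ne j}\big(\|x_i\|^2-\|x_j\|^2\big)^2.$$

Both estimate $\operatorname{tr}\Sigma^2$ under independence. Correlation between samples increases the mean of the first and decreases the mean of the second.

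**Theorem 8 (Minimax Separation).** *Consider alternatives satisfying Condition 2.*

*(i) Let $\alpha\in(0,1)$ and $n\ge1296/\alpha$. The test that rejects when*

$$|T_{\rm off}-T_{\rm diag}|>\frac{72\,T_{\rm diag}}{\sqrt{\alpha n}}$$

*has size at most $\alpha$ over $\mathcal H_{\rm G}$. Its power is at least $1-\alpha$ whenever $s(K)\ge C_\alpha/(r(\Sigma)\sqrt n)$, where $C_\alpha$ depends only on $\alpha$.*

*(ii) Let $n\geq2$ and $A\ge10$, and let $1\le r\le d$ be an integer. For every test, its size over $\mathcal H_{\rm G}$ plus its worst type II error over*

$$\Big\{r(\Sigma)=r,\quad s(K)\ge\frac1{4Ar\sqrt n}\Big\}$$

*is at least $1-\sqrt3/A-16/(n(n-1))$.*

The minimax separation is therefore $s\asymp1/(r\sqrt n)$, with no relation required between $n$ and $d$. The test does not need to know $r$.

For comparison, if $\Sigma=I$ is known and $n=O(d)$, the rate is $1/(dn)$, by Cai and Ma (2013) applied to $X^\top$. In that regime an unknown feature covariance costs a factor of order $\sqrt n$.

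**Proof Sketch.** The difference $T_{\rm off}-T_{\rm diag}$ is a Gaussian polynomial of degree four with mean at least $s(K)(\operatorname{tr}\Sigma)^2$. Anti-concentration gives power for every $K$, without any variance bound.

For the lower bound, let $K$ be the Gram matrix of $n$ random unit vectors in $\mathbb R^m$, so that $s(K)\approx1/m$. The samples are then conditionally i.i.d., each within relative entropy $O(r^2/m^2)$ of a Gaussian. We take $m\asymp r\sqrt n$. Appendix D has the details. ∎

## 4 Special Cases

We now evaluate the boundary in Theorem 7 for $\Sigma=I$.

**Case 1: Four cumulants.** Every law satisfies $\kappa_2\kappa_4-\kappa_3^2+\kappa_2^3\ge0$, since this is its $3\times3$ Hankel determinant. Applying the inequality to $\nu$ shows that $\mu$ is detectable whenever its cumulants satisfy

$$\gamma\,(\kappa_3^2-\kappa_2\kappa_4)>\kappa_2^3.$$

**Case 2: Two eigenvalues.** If $\mu$ is supported on exactly two points, its Hankel determinant vanishes, and the inequality above becomes $\gamma>1$. Such a law is detectable if and only if $\gamma>1$, however close its two atoms are. Thus the range $d\le n$ in which every spectrum can hide is asymptotically sharp.

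**Case 3: Marchenko–Pastur laws.** If $\kappa_j(\mu)=\theta^{j-1}$, then $\nu$ is the Marchenko–Pastur law with parameter $\gamma\theta$. This dependence can hide at every aspect ratio.

### 4.1 Examples

**Example 1 (Diffuse Correlations).** Let $K=I+\varepsilon W_n$, where $0<\varepsilon<1/2$ and $W_n$ is a GOE matrix with limiting spectrum $[-2,2]$. We condition on $\|\varepsilon W_n\|\le1$, which has probability tending to one.

The law $\nu$ must be a semicircle with mean one and variance $\gamma\varepsilon^2$. It is supported on $[0,\infty)$ exactly when $4\gamma\varepsilon^2\le1$, so the cycle test is consistent when $4\gamma\varepsilon^2>1$.

Now suppose $4\gamma\varepsilon^2<1$ and put $N=\max(n,d)$. Before conditioning, $K$ is a corner of $I+\varepsilon\sqrt{N/n}\,W_N$, which is positive definite with probability tending to one. By Theorem 4, every test has power at most its size plus $o(1)$.

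**Example 2 (Shared Factors).** Let $x_i=Y^\top g_i$, where $Y$ is an $m\times d$ standard Gaussian matrix and the $g_i$ are independent uniform unit vectors. Given the $g_i$, the data satisfy Condition 2 with $s(K)\approx1/m$. Given $Y$, they are i.i.d. Hence the Gaussian null is essential in Theorem 8. Against $\mathcal H_{\rm iid}$, even a constant value of $s(K)$ does not guarantee detection.

## 5 Conclusions

With the feature covariance unrestricted, generic dependence is invisible when $d\le n$, and free divisibility determines which spectra can always hide when $d>n$. For Gaussian samples with equal marginals, the minimax detectable mean squared correlation is of order $1/(r\sqrt n)$.

One converse remains incomplete. For non-scalar $\Sigma$, the sequence (4) may be a moment sequence even though $\mu$ is not $\gamma$-divisible. In that case we have shown only that the limiting spectrum cannot reveal the dependence, and we have not ruled out every test.

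## A Proof of Corollary 5

Apply Theorem 4 with $N=n$ and $\Sigma=I$. Choose $S$ with eigenvalues in the support of $\mu$ and limiting spectrum $\mu$. The models $(K,I)$ and $(I,C)$ give $X$ the same law.

By fact (F2) in Appendix C, the matrix $C$ has limiting spectrum $\nu$, with mean one and variance $\gamma\kappa_2(\mu)>0$. Jensen's inequality gives $h>1$.

**Reference risk.** Write $Z=[Z_1|z]$, where $z$ is the last column. Under $P_{I,I}$ the test error is

$$\mathcal R_0=1+\|Z_1^+z\|^2\overset{d}=1+\chi^2_{d-1}/\chi^2_{n-d+2},$$

with independent chi-squared variables. Thus $\mathcal R_0\to1/(1-\gamma)$ in probability.

**Dependent model.** Here $\hat\beta=Hz$, where $H=(Z_1^\top KZ_1)^{-1}Z_1^\top K$. Since $HZ_1=I$, we have $HH^\top\succeq(Z_1^\top Z_1)^{-1}$.

Given $(K,Z_1)$, the quantity $\|Hz\|^2$ is a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $HH^\top$. Hence $\mathcal R=1+\|Hz\|^2$ stochastically dominates $\mathcal R_0$, and $\mathcal R\ge1/(1-\gamma)-o_P(1)$.

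**Independent model.** Given $C$, this is a Gaussian linear model with noise variance $1/(C^{-1})_{dd}$. By equivariance of least squares, $\mathcal R$ has the law of $\mathcal R_0/(C^{-1})_{dd}$. The matrix $C^{-1}$ is bounded and orthogonally invariant, so $(C^{-1})_{dd}\to h$. Therefore $\mathcal R\to1/(h(1-\gamma))$ in probability.

**Conclusion.** The event $\{\hat{\mathcal R}\le1/(\sqrt h(1-\gamma))\}$ has the same probability in both models. On this event, $\hat{\mathcal R}/\mathcal R\le h^{-1/2}+o_P(1)$ in the dependent model. On its complement, $\hat{\mathcal R}/\mathcal R\ge h^{1/2}-o_P(1)$ in the independent model. One of the two events has probability at least $1/2$. ∎

## B Proof of Theorem 6

Put $L=2q$.

**The case $n\|M\|>L$.** Let $v$ be a top unit eigenvector of $M$. Then $\|G\|\ge\sum_i\langle v,u_i\rangle^2$. This is a sum of independent $[0,1]$-valued variables with total mean $n\|M\|>L$. The Chernoff bound gives

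$$\mathbb P(\|G\|\le q)\le e^{-L/8}=e^{-q/4}.$$

**The case $n\|M\|\le L$.** For a tuple $I$ of $k$ distinct indices, let $h_I$ be its cycle product in $G$. If $I,J$ are independent uniform tuples, then

$$\operatorname{Var}\hat t_k=n^{2k-2}\,\mathbb E_{I,J}\operatorname{Cov}(h_I,h_J).$$

Disjoint tuples contribute zero. Suppose $I$ and $J$ share $c\ge1$ indices. List the shared vectors as $v_1,\dots,v_c$ in the cyclic order of $I$, and set $v_{c+1}=v_1$. Integrating out the other vectors gives

$$\bar h_I:=\mathbb E[h_I\mid v_1,\dots,v_c]=\prod_{j=1}^c v_j^\top M^{a_j}v_{j+1},\qquad a_j\geq0,\quad\sum_ja_j=k-c.$$

To bound $\mathbb E\bar h_I^2$, first bound the square of the last factor by $\|M\|^{2a_c}$. Then integrate out $v_c,v_{c-1},\dots,v_2$ in turn, using

$$\mathbb E_{v'}(v^\top M^av')^2=v^\top M^{2a+1}v\le\|M\|^{2a+1}\qquad(\|v\|\le1).$$

This yields $\mathbb E\bar h_I^2\le(L/n)^{2k-c-1}$, and the same bound holds for $J$. Since $h_I$ and $h_J$ are independent given the shared vectors,

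$$\operatorname{Cov}(h_I,h_J)=\operatorname{Cov}(\bar h_I,\bar h_J)\le(L/n)^{2k-c-1}.$$

The probability of sharing $c$ indices is at most $\binom kc(k/n)^c$. Therefore

$$\operatorname{Var}\hat t_k\le\frac{L^{2k-1}}n\sum_{c=1}^k\binom kc\Big(\frac kL\Big)^c\le\frac{(L+k)^{2k}}n.$$

By (3), both matrices $\mathbb EH_a$ are positive semidefinite. Rejection thus requires $\sum_a\|H_a-\mathbb EH_a\|_F^2>n^{-1/2}$. This sum has $2(q+1)^2$ terms, each with $k\le2q+1$, so Markov's inequality gives the stated bound.

Finally, $q\to\infty$ and $(4q+1)^{4q+2}=n^{o(1)}$, so the bound tends to zero. ∎

## C Proof of Theorem 7

Call a sequence of random symmetric matrices $W$ *invariant with limit $\rho$* if its law is invariant under orthogonal conjugation, $\|W\|=O_P(1)$, and its empirical spectral distribution tends to $\rho$. All limits below are in probability. We use three standard facts.

**(F1)** Such a $W$ is asymptotically free from any independent bounded family whose mixed normalized traces converge (Collins and Śniady, 2006). For such a family $D_1,\dots,D_k$, Theorem 14.4 of Nica and Speicher (2006) gives

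$$\tfrac1n\operatorname{tr}(WD_1\cdots WD_k)\to\sum_{\pi\in NC(k)}\kappa_\pi(\rho)\prod_{V\in\pi^c}\lim\tfrac1n\operatorname{tr}\prod_{j\in V}D_j.$$

By the same theorem, if $K\succeq0$ is bounded and independent of $W$, with limiting spectrum $\mu$, then the limiting spectrum of $K^{1/2}WK^{1/2}$ has $k$-th free cumulant $\sum_\pi\kappa_\pi(\mu)\kappa_{\pi^c}(\rho)$.

**(F2)** A corner of $W$ whose relative dimension tends to $\theta\in(0,1]$ has limiting free cumulants $\theta^{j-1}\kappa_j(\rho)$ (Nica and Speicher, 2006, Lecture 14).

**(F3)** If $\Sigma$ is bounded with limiting spectrum $\mu_\Sigma$, then $Z\Sigma Z^\top/d$ is invariant, with limiting free cumulants $\gamma^{1-j}\int x^jd\mu_\Sigma$. This is the compound free Poisson law (Mingo and Speicher, 2017).

### C.1 The Divisible Case

Take $N=\max(n,d)$ and a bounded deterministic $S\succeq0$. Choose its limiting spectrum to be $\mu$ if $\gamma\le1$, and $\nu$ if $\gamma>1$. The $n\times n$ corner $K$ of $OSO^\top$ is invariant, and by (F2) its limit is $\mu$. Theorem 4 now proves part (i).

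### C.2 Cycles and Free Cumulants

For a symmetric matrix $W$, put

$$c_k(W)=\frac1n\sum_{i_1,\dots,i_k\ \rm distinct}W_{i_1i_2}\cdots W_{i_ki_1}.$$

Color the indices independently and uniformly with $k$ colors. Let $\Pi_j$ be the coordinate projection onto color $j$. A tuple receives the colors $1,\dots,k$ in order with probability $k^{-k}$ if its indices are distinct, and with probability zero otherwise. Hence

$$c_k(W)=k^k\,\mathbb E_{\rm col}\,\tfrac1n\operatorname{tr}(W\Pi_1\cdots W\Pi_k).\tag{5}$$

Telescoping the product gives

$$|c_k(W)-c_k(W')|\le k^{k+1}\max(\|W\|,\|W'\|)^{k-1}\|W-W'\|.\tag{6}$$

Now let $W$ be invariant with limit $\rho$, and apply (F1) with $D_j=\Pi_j$. Products of distinct projections vanish. So only the one-block partition contributes, whose complement consists of singletons, and it gives $k^{-k}\kappa_k(\rho)$.

The normalized trace in (5) is bounded by $\|W\|^k$, so convergence survives averaging over the colors. Thus

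$$c_k(W)\to\kappa_k(\rho).\tag{7}$$

### C.3 Power

Let $\Gamma=XX^\top/d$. By (F1) and (F3), it is invariant with a limit $\rho$ whose free cumulants are the numbers $t_k$ in (4). In particular, $\operatorname{tr}\Gamma/n\to1$.

Given the spectrum, each $\Gamma_{ii}$ is a quadratic form in a uniform unit vector. Concentration on the sphere and a union bound give $\max_i|\Gamma_{ii}-1|\to0$. Since $G_{ij}=\Gamma_{ij}/\sqrt{\Gamma_{ii}\Gamma_{jj}}$, it follows that $\|G-\Gamma\|\to0$. Equations (6) and (7) then give $\hat t_k\to t_k$. Also $\|G\|\le q$ with probability tending to one.

Stieltjes' theorem states that $(t_k)_{k\geq0}$ is the moment sequence of a measure on $[0,\infty)$ if and only if all finite matrices $(t_{i+j})$ and $(t_{i+j+1})$ are positive semidefinite.

Suppose it is not a moment sequence. Then one fixed such matrix has an eigenvalue $-2\delta<0$. With probability tending to one, its empirical version has an eigenvalue below $-\delta$. For large $n$, that version is a principal submatrix of $H_0$ or $H_1$, so the test rejects.

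Suppose instead that it is a moment sequence. Then $(\gamma^{k-1}t_k)_{k\geq0}$ is the moment sequence of a probability law $\nu$ on $[0,\infty)$. This law has compact support, because the free cumulants of $\rho$ grow at most geometrically. By (F3), i.i.d. Gaussian rows with limiting covariance spectrum $\nu$ give free cumulants $t_k$, and hence the same limit $\rho$. This proves part (iii).

When $\Sigma=I$, formula (4) and the identity $|\pi|+|\pi^c|=k+1$ give

$$\gamma^{k-1}t_k=\sum_{\pi\in NC(k)}\prod_{V\in\pi}\gamma^{|V|-1}\kappa_{|V|}(\mu).$$

By (2), the law $\nu$ just constructed would have free cumulants $\gamma^{j-1}\kappa_j(\mu)$. So if $\mu$ is not $\gamma$-divisible, $(t_k)$ is not a moment sequence. This proves part (ii). ∎

### C.4 Computation and Non-Gaussian Entries

On the event $\|G\|\le q$, the quantity averaged in (5), including the factor $k^k$, is at most $(kq)^k=n^{o(1)}$ in absolute value for $k\le2q+1$. Averaging over $n$ random colorings therefore approximates $H_0$ and $H_1$ with root mean square error $n^{-1/2+o(1)}$. This is negligible compared with $n^{-1/4}$, so the resulting polynomial-time test keeps its vanishing size and its limiting power.

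The power statements also hold for $X=UK^{1/2}Z\Sigma^{1/2}$, where $U$ is an independent Haar matrix and $Z$ has i.i.d. centered sub-Gaussian entries of unit variance. The matrix $\Gamma$ is still orthogonally invariant with norm $O_P(1)$. For every $\lambda>0$, the limit of $\operatorname{tr}(X^\top X+\lambda nI)^{-1}$ is the same as for Gaussian entries (Zhang, 2006; Moniri and Hassani, 2024, Appendix A). Hence $\rho$ is unchanged, and Section C.3 applies.

## D Proof of Theorem 8

Write $p=\operatorname{tr}\Sigma^2$ and $s=s(K)$. Wick's formula gives

$$\mathbb E\langle x_i,x_j\rangle^2=K_{ij}^2(\operatorname{tr}\Sigma)^2+(1+K_{ij}^2)p,\qquad \mathbb E\big(\|x_i\|^2-\|x_j\|^2\big)^2=4p(1-K_{ij}^2).$$

Consequently,

$$\mathbb ET_{\rm diag}=p(1-s),\qquad\mathbb E(T_{\rm off}-T_{\rm diag})=s\,p\,(r(\Sigma)+2).\tag{8}$$

### D.1 Size

If $\Sigma=0$, the test never rejects. Otherwise, under $K=I$ both statistics are U-statistics of order two with mean $p$. Each kernel is the square of a Gaussian quadratic polynomial, so hypercontractivity bounds its second moment by $81p^2$. Hoeffding's variance bound for U-statistics then shows that each statistic has variance at most $162p^2/n$.

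Put $\eta=18/\sqrt{\alpha n}\le1/2$. By Chebyshev's inequality, both statistics lie within $\eta p$ of $p$ with probability at least $1-\alpha$. On that event,

$$|T_{\rm off}-T_{\rm diag}|\le2\eta p\le4\eta\,T_{\rm diag},$$

and the test does not reject.

### D.2 Power

The inequality of Carbery and Wright (2001) states that every nonzero polynomial $F$ of degree at most four in Gaussian variables satisfies

$$\mathbb P\big(|F|\le\epsilon\,(\mathbb EF^2)^{1/2}\big)\le C_0\epsilon^{1/4},$$

where $C_0$ is universal. Apply it to $F=T_{\rm off}-T_{\rm diag}$ with $\epsilon=(\alpha/(2C_0))^4$. By (8), we have $|F|>\epsilon\,s\,p\,r(\Sigma)$ with probability at least $1-\alpha/2$.

By Markov's inequality, $T_{\rm diag}\le2p/\alpha$ with probability at least $1-\alpha/2$. On the intersection of these two events, the test rejects provided that

$$s\ge\frac{144}{\epsilon\,\alpha^{3/2}}\cdot\frac1{r(\Sigma)\sqrt n}.$$

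This proves part (i).

### D.3 Lower Bound

We work in $\mathbb R^r$ and pad all samples with $d-r$ zeros. Let $m=\lceil Ar\sqrt n\rceil$. Draw an $m\times r$ standard Gaussian matrix $Y$ and independent uniform unit vectors $g_1,\dots,g_n\in\mathbb R^m$. Let $Q_1$ be the law of the samples $x_i=Y^\top g_i$. Define $Q_0$ in the same way with $g_i\sim\mathsf N(0,I_m/m)$.

**The two mixtures.** Conditioning on $Y$ shows that $Q_0$ is a mixture over $\mathcal H_{\rm G}$. Conditioning on the $g_i$ shows that $Q_1=\mathbb EP_{K,I_r}$, where $K_{ij}=\langle g_i,g_j\rangle$. This $K$ has unit diagonal.

By rotation invariance, the variables $K_{ij}^2$ for $i<j$ are pairwise independent. They have mean $1/m$ and variance at most $2/m^2$. Hence

$$\mathbb P\Big(s(K)<\frac1{2m}\Big)\le\frac{16}{n(n-1)},\qquad\text{and}\qquad \frac1{2m}\ge\frac1{4Ar\sqrt n}.\tag{9}$$

**Relative entropy of one sample.** Let $z$ consist of the first $r$ coordinates of a uniform point on the sphere of radius $\sqrt m$ in $\mathbb R^m$. Put $t=\|z\|^2$ and $\ell=m-r-2$. The density $f$ of $z$ relative to $\mathsf N(0,I_r)$ is proportional to $(1-t/m)_+^{\ell/2}e^{t/2}$. On its support,

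$$\nabla\log f=z\Big(1-\frac\ell{m-t}\Big).$$

Since $t/m\sim\mathrm{Beta}(r/2,(m-r)/2)$ and $\ell>2$,

$$\mathbb Et=r,\qquad\mathbb E\frac t{m-t}=\frac r\ell,\qquad\mathbb E\frac t{(m-t)^2}=\frac{r(m-2)}{m\ell(\ell-2)}.$$

The condition $\ell>2$ also places $\sqrt f$ in the Gaussian Sobolev space. The logarithmic Sobolev inequality (Gross, 1975) therefore gives

$$\mathrm{KL}\big(\mathrm{Law}(z)\,\|\,\mathsf N(0,I_r)\big)\le\tfrac12\mathbb E\|\nabla\log f(z)\|^2=\frac{r(r+2)}{m(m-r-4)}\le\frac{6r^2}{m^2}.$$

The last step uses $m\ge10r$.

**Conclusion.** Given $Y$, each $x_i$ is a function of the projection of $g_i$ onto the $r$-dimensional column space of $Y$. Tensorization and data processing give

$$\mathrm{KL}(Q_1\|Q_0)\le\frac{6nr^2}{m^2}\le\frac6{A^2}.$$

By Pinsker's inequality, $\mathrm{TV}(Q_1,Q_0)\le\sqrt3/A$.

Under $Q_1$, any test therefore rejects with probability at most its size plus $\sqrt3/A$. By (9), it accepts with probability at most its worst type II error plus $16/(n(n-1))$. These two probabilities sum to one, which proves part (ii). ∎
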